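# A Short Proof of Asymptotic Normality for Semiparametric Estimators with a Non-Smooth Criterion Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the asymptotic normality theorem of Chen, Linton and Van Keilegom (2002, Theorem 2). The usual argument first proves $\sqrt n$-consistency and then starts again to find the limit law. We dispense with the first stage by measuring every remainder against a random scale that contains the error to be bounded. The original proof tacitly uses two provisos: the criterion is minimized over a ball whose radius is of larger order than $n^{-1/2}$, and the sample criterion at the true parameters is $O_p(n^{-1/2})$. We use these and nothing else beyond the original hypotheses, and we show by example that the theorem fails if either is omitted.

## 1 Introduction

This note concerns estimators that minimize the length of a vector of sample moments, where the moments depend on a preliminary nonparametric estimate and may be discontinuous in all their parameters. Censored and quantile regressions with an unknown covariate effect are typical cases. A standard tool for such problems is the asymptotic normality theorem of Chen, Linton and Van Keilegom (2002, Theorem 2), hereafter CLV. [A revised version of their paper appeared in 2003. All numbering and all comments below refer to the 2002 discussion paper.]

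The proof in CLV follows the plan of Pakes and Pollard (1989, Theorem 3.3) and has two stages. The first compares the criterion at the estimator $\widehat\theta$ with the criterion at the true value $\theta_o$, and a chain of triangle inequalities gives $\widehat\theta-\theta_o=O_p(n^{-1/2})$. The second uses this rate to linearize the criterion, and compares $\widehat\theta$ with the minimizer $\theta^*$ of the linearized problem. CLV write out the first stage, sketch the second, and refer to Pakes and Pollard for its conclusion.

The same order, a rate followed by a linearization, is found in Newey and McFadden (1994, Section 7) and, for M-estimators, as recently as Chiang and Rafi (2026, Theorem 6). Matters are easier when the estimator sets the moments equal to zero up to $o_p(n^{-1/2})$ [e.g., Huber (1967), van der Vaart and Wellner (1996, Theorem 3.3.1), Nan and Wellner (2013, Lemma 2.2)]. In an overidentified model, however, such an estimator generally does not exist.

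We show that the first stage is unnecessary. The comparison of $\widehat\theta$ with $\theta^*$ is homogeneous in the scale of the problem, so it works at a random scale just as well as at $n^{-1/2}$. We choose a scale that contains $\|\widehat\theta-\theta^*\|$ itself. The bound that the first stage was meant to supply then holds by definition. One expansion and one use of the minimizing property show that $\|\widehat\theta-\theta^*\|$ is a vanishing fraction of the scale, and the theorem follows. Slutsky's lemma is the only limit theorem used.

Most ingredients are borrowed. The linearized criterion, the point $\theta^*$ and the use of orthogonality come from Pakes and Pollard (1989). The device of absorbing a small multiple of an unknown quantity into the left side of an inequality appears in Huber (1967) and Pollard (1985), and it is used by both Pakes and Pollard and CLV. Our contribution is the choice of scale and the resulting removal of the rate stage, which we have not seen elsewhere for this problem.

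We also make explicit two provisos that the proof in CLV uses but their statement leaves out. One concerns the radius of minimization and the other the size of the sample criterion at the truth. Read without them, the statement is false.

Section 2 sets up the notation, and section 3 states the theorem and compares it with earlier work. Section 4 shows that neither proviso can be dropped. The proofs are in the appendix.

## 2 The Class of Estimators

Let $\Theta\subset\mathbb R^k$, and let $\mathcal H$ be a vector space of functions with pseudo-metric $\|\cdot\|_{\mathcal H}$. The true parameters are $\theta_o\in\Theta$ and $h_o\in\mathcal H$. We are given a non-random map $M$ and random maps $M_n$ from $\mathbb R^k\times\mathcal H$ to $\mathbb R^l$, where $l\ge k$. The norm $\|\cdot\|$ is Euclidean.

The preliminary estimator $\widehat h$ lies in $\mathcal H$, at least with probability tending to one, and $\widehat\theta$ approximately minimizes $\|M_n(\theta,\widehat h)\|$. The functions in $\mathcal H$ may have $\theta$ among their arguments, as they do under profiling. Bounds on $\|\widehat h-h_o\|_{\mathcal H}$ are then understood to be uniform over shrinking neighborhoods of $\theta_o$. We write

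$$U(\rho)=\{(\theta,h)\in\Theta\times\mathcal H:\ \|\theta-\theta_o\|<\rho,\ \|h-h_o\|_{\mathcal H}<\rho\},\qquad A_n=M_n(\theta_o,h_o).$$

For positive random variables $r_n$, the statements $X_n=o_p(r_n)$ and $X_n=O_p(r_n)$ mean that $X_n/r_n$ is $o_p(1)$ and $O_p(1)$ respectively. Probabilities are outer probabilities where measurability is in doubt.

Recall that if $X_n=o_p(1)$, then $\Pr(\|X_n\|\ge\rho_n)\to0$ for some non-random positive $\rho_n\to0$. Hence a bound that holds uniformly on $U(\rho_n)$ for every such sequence may be evaluated at any consistent random pair $(\theta,h)$.

## 3 The Distribution Theory

Conditions 1–6 below are those of CLV's Theorem 2, with the same numbers. We need only one direction of the equality in their condition 1.

**Theorem 1.** *Let $\theta_o$ be an interior point of $\Theta$ with $M(\theta_o,h_o)=0$, and let $\widehat\theta-\theta_o=o_p(1)$ and $\|\widehat h-h_o\|_{\mathcal H}=o_p(1)$. Assume that:*

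1. *For some positive $\delta_n\to0$,*
$$\|M_n(\widehat\theta,\widehat h)\|\le\inf_{\theta\in\Theta,\ \|\theta-\theta_o\|\le\delta_n}\|M_n(\theta,\widehat h)\|+o_p(n^{-1/2}).$$

2. *The map $\theta\mapsto M(\theta,h_o)$ is differentiable at $\theta_o$, and its derivative $\Gamma_1$ has rank $k$.*

3. *There are linear maps $\Gamma_2(\theta,h_o)[\,\cdot\,]$ and constants $c,c_1\ge0$ and $\epsilon,\epsilon_1\in(0,1]$ such that, for every positive $\rho_n\to0$, the following hold on $U(\rho_n)$ for large $n$:*
$$(i)\quad\|M(\theta,h)-M(\theta,h_o)-\Gamma_2(\theta,h_o)[h-h_o]\|\le c\|h-h_o\|_{\mathcal H}^{1+\epsilon},$$
$$(ii)\quad\|\Gamma_2(\theta,h_o)[h-h_o]-\Gamma_2(\theta_o,h_o)[h-h_o]\|\le c_1\|\theta-\theta_o\|\,\|h-h_o\|_{\mathcal H}^{\epsilon_1}.$$

4. $c\|\widehat h-h_o\|_{\mathcal H}^{1+\epsilon}=o_p(n^{-1/2})$.

5. *For every positive $\rho_n\to0$,*
$$\sup_{(\theta,h)\in U(\rho_n)}\frac{\|M_n(\theta,h)-M(\theta,h)-A_n\|}{n^{-1/2}+\|M_n(\theta,h)\|+\|M(\theta,h)\|}=o_p(1).$$

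6. *The vector $S_n=A_n+\Gamma_2(\theta_o,h_o)[\widehat h-h_o]$ satisfies $\sqrt n\,S_n\Longrightarrow\mathcal N[0,V_1]$ for a finite matrix $V_1$.*

*If $\sqrt n\,\delta_n\to\infty$, then*

$$\widehat\theta-\theta_o=-(\Gamma_1'\Gamma_1)^{-1}\Gamma_1'S_n+o_p\big(n^{-1/2}+\|A_n\|\big).\tag{1}$$

*If also $A_n=O_p(n^{-1/2})$, then*

$$\sqrt n(\widehat\theta-\theta_o)\Longrightarrow\mathcal N\big[0,\ (\Gamma_1'\Gamma_1)^{-1}\Gamma_1'V_1\Gamma_1(\Gamma_1'\Gamma_1)^{-1}\big].\tag{2}$$

**Remark 1:** (i) Statement (2) is the conclusion of CLV's Theorem 2, and their proof relies on both provisos. It needs $\sqrt n\,\delta_n\to\infty$ in its last step, where $\theta^*$ must belong to the ball of condition 1. It uses $A_n=O_p(n^{-1/2})$ in their display (4) and attributes the bound to condition 6, although that condition controls only the sum $S_n$. In their version for approximate zeros, Nan and Wellner (2013, Lemma 2.2) list the bound on $A_n$ as a separate hypothesis.

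(ii) Both provisos are automatic in the usual applications. If $\widehat\theta$ minimizes the criterion to within $o_p(n^{-1/2})$ over $\Theta$, or over a fixed neighborhood of $\theta_o$, we may take $\delta_n=n^{-1/4}$. If $A_n$ is an average of i.i.d. centered vectors with finite variance, as in CLV's condition 6', Chebyshev's inequality gives $A_n=O_p(n^{-1/2})$.

(iii) CLV verify condition 5 through their stronger condition 5', in which the denominator is just $n^{-1/2}$. Under condition 5' the term $\|A_n\|$ can be deleted from (1), so that (2) requires only the proviso on $\delta_n$. This is shown at the end of the proof.

(iv) The generality of the original theorem is kept. The model may be overidentified, the minimization is approximate, and condition 5 has its weak, self-normalized form. Nothing is assumed about the continuity of $M_n$ or about how the data are sampled.

(v) The proofs of Pakes and Pollard (1989) and CLV invoke the minimizing property twice, against $\theta_o$ and then against $\theta^*$, and they bound the remainders afresh each time. The proof below invokes it once and bounds the remainders once. When $h$ is absent it reduces to a one-stage proof of Pakes and Pollard's Theorem 3.3.

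## 4 An Example

A location model shows that conditions 1–6 alone do not imply (2). Let $\bar Z_n$ be the mean of $n$ independent standard normal variables. Take $\Theta=[-1,1]$, let $\mathcal H$ be the constant functions with $\|h\|_{\mathcal H}=|h|$, and put $\theta_o=h_o=0$. For non-random $a_n,b_n\ge0$ tending to zero, define

$$M(\theta,h)=\theta-h,\qquad M_n(\theta,h)=\frac{\theta-h}{1+b_n}+a_n-\bar Z_n,\qquad\widehat h=a_n.$$

Here $M$ need not be the expectation of $M_n$, a possibility that CLV expressly allow.

**Proposition 1.** *In this model conditions 2–6 hold with $\Gamma_1=V_1=1$. In each of the following cases $\widehat\theta$ is consistent and satisfies condition 1, even as an equality, but (2) fails.*

*(a) Let $\delta_n\to0$ be any positive sequence for which $\sqrt n\,\delta_n$ does not tend to infinity. Take $a_n=b_n=0$, and let $\widehat\theta$ minimize the criterion over $\Theta\cap[-\delta_n,\delta_n]$. Here $A_n=O_p(n^{-1/2})$.*

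*(b) Let $a_n\to0$ be any positive sequence with $\sqrt n\,a_n\to\infty$. Take $b_n=1/(\sqrt n\,a_n)$ and $\delta_n=n^{-1/4}$, and let $\widehat\theta$ minimize the criterion over $\Theta$. Here $\sqrt n\,\delta_n\to\infty$ and $A_n/a_n\to1$ in probability.*

## 5 Conclusion

Under the hypotheses that its original proof uses, the theorem of CLV follows from one expansion of the criterion and the Pythagorean identity. The $\sqrt n$ rate is a consequence of the argument and does not have to be established first. The work that remains in an application is to verify the conditions, and for condition 5 the entropy results of CLV (Theorems 3 and 4) can be used as before.

## 6 Appendix

**Proof of Theorem 1.** Define

$$L_n(\theta)=S_n+\Gamma_1(\theta-\theta_o),\qquad\theta^*=\theta_o-(\Gamma_1'\Gamma_1)^{-1}\Gamma_1'S_n,$$

$$r_n=n^{-1/2}+\|A_n\|+\|\widehat\theta-\theta^*\|.$$

By condition 6, $S_n$ and $\theta^*-\theta_o$ are $O_p(n^{-1/2})$. Since $\theta_o$ is interior and $\sqrt n\,\delta_n\to\infty$, the point $\theta^*$ competes in the infimum of condition 1 with probability tending to one.

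*The expansion.* Let $\theta$ stand for either $\widehat\theta$ or $\theta^*$. Then $\theta$ is consistent, so conditions 2, 3 and 5 apply at $(\theta,\widehat h)$. Also $\|\theta-\theta^*\|\le r_n$, so $\theta-\theta_o$ and $L_n(\theta)$ are $O_p(r_n)$. Using first conditions 3(i) and 4, and then conditions 2 and 3(ii),

$$\begin{aligned}
M(\theta,\widehat h)&=M(\theta,h_o)+\Gamma_2(\theta,h_o)[\widehat h-h_o]+o_p(n^{-1/2})\\
&=\Gamma_1(\theta-\theta_o)+\Gamma_2(\theta_o,h_o)[\widehat h-h_o]+o_p\big(n^{-1/2}+\|\theta-\theta_o\|\big)\\
&=L_n(\theta)-A_n+o_p(r_n).
\end{aligned}\tag{3}$$

Put $D_n=M_n(\theta,\widehat h)-M(\theta,\widehat h)-A_n$. Since (3) gives $M(\theta,\widehat h)=O_p(r_n)$, condition 5 and the triangle inequality yield

$$\|D_n\|\le o_p(1)\big\{n^{-1/2}+\|A_n\|+2\|M(\theta,\widehat h)\|+\|D_n\|\big\}=o_p(r_n)+o_p(1)\|D_n\|.\tag{4}$$

Hence $D_n=o_p(r_n)$, and with (3) this gives

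$$M_n(\theta,\widehat h)=L_n(\theta)+o_p(r_n)\qquad\text{for }\theta\in\{\widehat\theta,\theta^*\}.\tag{5}$$

*The comparison.* Condition 1 and (5) imply $\|L_n(\widehat\theta)\|\le\|L_n(\theta^*)\|+o_p(r_n)$. Now $L_n(\widehat\theta)=L_n(\theta^*)+\Gamma_1(\widehat\theta-\theta^*)$, and the two summands are orthogonal because $\Gamma_1'L_n(\theta^*)=0$. Therefore

$$\|\Gamma_1(\widehat\theta-\theta^*)\|^2=\|L_n(\widehat\theta)\|^2-\|L_n(\theta^*)\|^2\le2\|L_n(\theta^*)\|\,o_p(r_n)+o_p(r_n^2)=o_p(r_n^2).$$

As $\Gamma_1$ has rank $k$,

$$\|\widehat\theta-\theta^*\|=o_p(r_n)=o_p(1)\big\{n^{-1/2}+\|A_n\|+\|\widehat\theta-\theta^*\|\big\}.$$

Moving the last term to the left side proves (1). If $A_n=O_p(n^{-1/2})$, then (2) follows from (1), condition 6 and Slutsky's lemma. ∎

For Remark 1(iii), observe that the term $\|A_n\|$ in $r_n$ was needed only for (4). Condition 5' gives $D_n=o_p(n^{-1/2})$ directly, so the same proof applies with $r_n=n^{-1/2}+\|\widehat\theta-\theta^*\|$.

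**Proof of Proposition 1.** Since $M$ is linear, conditions 2–4 hold with $\Gamma_1=1$, $\Gamma_2(\theta,h_o)[h]=-h$ and $c=c_1=0$. We have $A_n=a_n-\bar Z_n$, so

$$|M_n(\theta,h)-M(\theta,h)-A_n|=\frac{b_n}{1+b_n}\,|M(\theta,h)|,$$

and the supremum in condition 5 is at most $b_n$. Finally $S_n=-\bar Z_n$, which gives condition 6 with $V_1=1$. Thus (2) would assert that $\sqrt n\,\widehat\theta\Longrightarrow\mathcal N[0,1]$. The claims about $A_n$ in (a) and (b) follow from the formula for $A_n$.

(a) Consistency and condition 1 hold by construction. Along some subsequence, $|\sqrt n\,\widehat\theta|\le\sqrt n\,\delta_n$ is bounded by a constant. This rules out a standard normal limit.

(b) The only zero of $M_n(\cdot,\widehat h)$ is

$$a_n+(1+b_n)(\bar Z_n-a_n)=(1+b_n)\bar Z_n-n^{-1/2}.$$

With probability tending to one this point lies in $[-\delta_n,\delta_n]$. On that event it equals $\widehat\theta$, and both the criterion at $\widehat\theta$ and the infimum in condition 1 vanish. So $\widehat\theta$ is consistent and satisfies condition 1, but $\sqrt n\,\widehat\theta\Longrightarrow\mathcal N[-1,1]$. ∎
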